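# On (1+ε)-Approximate Flow Allocation with Rate Adaptation in Time Single-Exponential in the Bundle Dimension

Claude

*Autonomous unpublished manuscript*

**Index Terms:** Rate adaptation, flow allocation, approximation schemes, random sampling, fine-grained complexity.

## Abstract

In the Single-session Flow allocation with Rate Adaptation Problem (SF-RAP), a demand $d$ is split over given candidate paths so as to minimize incremental power, where the power of each link is a step function of its load. Tang, Mumey, Xing and Johnson showed how to deliver $d-\epsilon$ units at twice the optimal cost. Their running time grows at least like $(d/\epsilon)^{b+2}$, where $b$ is the size of the largest bundle of link-sharing paths.

For $0<\epsilon\le1$, we give a randomized algorithm that delivers exactly $d$ units, respects all capacities, and with high probability costs at most $1+\epsilon$ times the optimum. It runs in time $((e/\epsilon)^r+\epsilon^{-2})\,\mathrm{poly}(N)$. Here $N$ is the input length, $r\le b$ is the dimension of the feasible load vectors of a bundle, and the polynomial does not depend on $r$. Under randomized SETH, the exponent $r$ of $1/\epsilon$ cannot be lowered to $(1-\delta)r$ for any $\delta>0$. We also give a slower deterministic scheme and an extension to multiple sessions.

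## I. Introduction

A wired link can run at one of several data rates, and a lower rate draws less power. When traffic may be split over several paths, the split determines the rate that each link needs. Choosing it well is a nonconvex problem, because power jumps whenever a load crosses a rate threshold.

Tang, Mumey, Xing and Johnson [1] formulated this task as the SF-RAP for one session and as the MF-RAP for several, and showed that both are NP-hard. They group the candidate paths into *bundles*, the connected components of the link-sharing relation. Their main result [1, Theorem 2] finds a flow of value at least $d-\epsilon$ whose cost is at most twice the optimum for demand $d$, in time
$$O\big((dq/\epsilon+b+2)^{b+2}\,q\,m_P\big).$$
Here $b$ is the largest bundle size, $q$ is the number of link-sharing paths and $m_P$ is the number of links.

The lost demand and the dependence on the numerical value of $d$ both come from placing flows on a grid. When capacities are tight, a grid may contain no feasible allocation at all. We therefore never round a flow. We impose the rate thresholds in a random order, solve a linear program (LP) after each one, and combine the solutions found in different bundles by a knapsack computation. The running time is governed by the *bundle dimension* $r\le b$, defined in Section III. Our contributions are the following.

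1) We give a randomized $(1+\epsilon)$-approximation for the SF-RAP that meets the demand exactly. For $\epsilon\le1$ it takes time $((e/\epsilon)^r+\epsilon^{-2})\,\mathrm{poly}(N)$. In particular, ratio 2 takes time $e^b\,\mathrm{poly}(N)$. On arbitrary instances the algorithm attains ratio $1+r/\log_2N$ in polynomial time (Theorem 2).

2) We show that the exponent $r$ cannot be lowered by any constant factor under SETH. In terms of $b$, the exponent is optimal up to a constant factor under ETH, and this remains true for every small fixed $\epsilon$ under Gap-ETH. The hypotheses are used in their randomized forms, and the bounds hold for identical two-state links (Theorem 1).

3) We give a deterministic exact-demand scheme. It is fully polynomial for each fixed $r$ and fixed-parameter tractable in $b$ and $1/\epsilon$ (Theorem 3).

4) We give a randomized $(1+\epsilon)$-approximation for the MF-RAP. For $\epsilon\le1$ it takes time $(e/\epsilon)^\rho\,\mathrm{poly}(N)$, where $\rho$ is the dimension of the feasible load vectors of the whole network (Theorem 4).

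Section II reviews earlier work. Section III contains the model, the lower bounds and the LP formulation. Section IV presents the algorithms, and Section V concludes.

## II. Related Work

Nedevschi *et al.* [2] evaluated the savings available from rate adaptation. Andrews *et al.* [3] gave approximation algorithms for routing under polynomial power curves. For discrete rates, Wang *et al.* [4] ruled out constant ratios for their routing problem unless P = NP, and obtained a constant ratio when successive power levels have bounded ratios. Zemmouri *et al.* [5] proposed heuristics for the setting with precomputed paths. We know of no published improvement of [1, Theorem 2] for paths that share links.

For link-disjoint paths, the SF-RAP is a minimum-cost multiple-choice knapsack problem. Fully polynomial schemes for such problems are known; see Kameshwaran and Narahari [6] and Bringmann, Fischer and Nakos [7]. We claim nothing new for that case, and Lemma 5 is the standard rounding argument.

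Within a bundle, the problem is a weighted form of linear programming with violated constraints. Matoušek [8] gave exact algorithms for few violations. Aronov and Har-Peled [9] approximated the number of violations within $1+\epsilon$. For $n$ constraints in a general fixed dimension $r$, their bound is $O(n(\epsilon^{-2}\log n)^{r+1})$. For the weaker, additive error $\epsilon n$ in halfspace classification, Matheny and Phillips [10] obtained time $O(n)+\tilde O(\epsilon^{-r})$ in fixed dimension. Munteanu, Omlor and Phillips [11] proved lower bounds for that problem from the $k$-SUM and affine degeneracy conjectures.

Several of our tools are borrowed. Lemma 3 is a weighted form of the sampling lemma of Clarkson [12], proved in the manner of Gärtner and Welzl [13]. Lemma 4 uses the Clarkson–Shor idea [14] of retaining a basis while missing a conflict set. Repeating a sample until it contains no outlier goes back to RANSAC [15], and Berman and Karpinski [16] obtained a ratio of order $r/\log r$ for unsatisfied linear equations in $r$ variables. Testing an equation by two opposite inequalities is a standard gadget (compare [11]), and our SETH reduction uses Behrend's sphere argument [17].

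The differences from these works are as follows. 1) Unlike [1], we lose no demand and reach every ratio above 1. 2) Enumerating vertices, or adapting [9], and then applying a knapsack scheme would already give an approximation scheme for fixed $r$. Those routes raise $N$ or $\epsilon^{-2}\log N$ to a power of about $r$, whereas our base is $e/\epsilon$. 3) Unlike [10], our error is relative to the optimum and the dimension may grow. 4) Our lower bounds hold for the 0/1 constraints that arise from paths, and they allow any fixed polynomial in the input length.

## III. Problem Formulation

We use the model of [1], but allow different links to have different power functions. Link $l$ has $J_l$ states, with capacities $0<c_1<\dots<c_{J_l}$ and powers $0\le w_1<\dots<w_{J_l}$. At load $f\le c_{J_l}$ it consumes $\mathcal W_l(f)=w_j$, where $j$ is the least index with $f\le c_j$. It carries an existing load $f_l^{old}\le c_{J_l}$.

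**Definition 1 (SF-RAP):** We are given a demand $d>0$ and a set $P$ of simple $s$–$t$ paths, with $s\ne t$. An allocation $\hat f=\langle f_p\rangle\ge0$ induces the loads $y_l=\sum_{p\ni l}f_p$. It is *feasible* if $\sum_pf_p=d$ and $f_l^{old}+y_l\le c_{J_l}$ for all $l$. The goal is a feasible allocation that minimizes
$$\mathrm{cost}(\hat f)=\sum_l\big[\mathcal W_l(f_l^{old}+y_l)-\mathcal W_l(f_l^{old})\big].\tag{1}$$

**Definition 2 (MF-RAP):** We are given $K$ sessions with demands $d_k$ and path sets $P_k$, and there is no existing load. The goal is to meet all demands within the capacities at minimum total power.

We write $OPT$ for the optimum. All data are rational, $N$ is the bit length of the instance, and $\epsilon$ has $\mathrm{poly}(N)$ bits. Feasibility can be tested by one LP, so our algorithms assume a feasible instance.

Join two paths of $P$ if they share a link. The connected components $B_1,\dots,B_\kappa$, including singletons, are the *bundles*, and $b=\max_i|B_i|$.

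**Definition 3 (Bundle dimension):** Let $Q_i$ be the polytope of load vectors that feasible allocations induce on the links of $B_i$. The *bundle dimension* is $r=\max\{1,\max_i\dim Q_i\}$.

The loads in $B_i$ are linear in $|B_i|$ flows, so $r\le b$. The gap can be exponential. The shortest paths through a series of $k$ diamonds form one bundle with $b=2^k$, while $r\le k$. The value of $r$ can be computed in polynomial time, by finding the affine hull of the feasible allocations [18] and projecting it.

### A. Computational Complexity

We use three standard hypotheses, each for bounded-error randomized algorithms. In this subsection a formula has $n$ variables and $m$ clauses.

* **SETH** [19]: for each $\delta>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\delta)n})$.
* **ETH**, in its sparsified form [19], [20]: for some $\sigma>0$, 3-SAT cannot be solved in time $O(2^{\sigma(n+m)})$.
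* **Gap-ETH** [21], [22]: for some $\sigma,\gamma\in(0,1)$, time $O(2^{\sigma(n+m)})$ does not suffice to distinguish satisfiable 3-CNF formulas from those in which every assignment falsifies at least $\gamma m$ clauses.

Our reductions pass through *test systems*. A test system has real variables $z\in[0,L]^\nu$, for a positive integer $L$, and two kinds of conditions:

* *hard inequalities* $\langle a,z\rangle\le\theta$, with $\theta$ an integer;
* *tests* $\langle a,z\rangle\in A$, with $A$ a nonempty finite set of integers.

All coefficient vectors lie in $\{-1,0,1\}^\nu$, and tests may be repeated. Each hard inequality, and each equation $\langle a,z\rangle=\theta$ with $\theta\in A$, must by itself have a solution in $[0,L]^\nu$. Let $C_0$ be the sum of $|A|-1$ over all tests.

**Lemma 1:** A test system can be converted in polynomial time into an SF-RAP instance with $2\nu$ paths and one common two-state power function. The feasible allocations correspond affinely and bijectively to the points $z\in[0,L]^\nu$ that satisfy the hard inequalities. The cost at $z$ is $C_0$ plus the number of tests that $z$ fails.

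*Proof:* Put $d=\nu L$, $(c_1,c_2)=(d,2d+1)$ and $(w_1,w_2)=(1,2)$. No added load exceeds $d$. For a threshold $\theta'\in[0,d]$ we have two types of link.

* A *hard link* has $f^{old}=2d+1-\theta'$. It costs nothing and forbids added load above $\theta'$.
* A *soft link* has $f^{old}=d-\theta'$. It costs 1 if its added load exceeds $\theta'$, and 0 otherwise.

For each variable create two paths $p_i,\bar p_i$ that share a hard link with threshold $L$. The demand forces these $\nu$ links to be full, so we may write $f_{p_i}=z_i$ and $f_{\bar p_i}=L-z_i$.

To represent $\langle a,z\rangle\le\theta$, create a link used by the paths $p_i$ with $a_i=1$ and the paths $\bar p_i$ with $a_i=-1$. Its load is $\langle a,z\rangle+L\nu_-$, where $\nu_-$ is the number of negative entries of $a$. Give it the threshold $\min\{d,\theta+L\nu_-\}$, which is nonnegative by our solvability requirement.

Represent each hard inequality by a hard link. For each test and each $\theta\in A$, represent both $\langle a,z\rangle\le\theta$ and $\langle-a,z\rangle\le-\theta$ by soft links. This pair costs 0 if $\langle a,z\rangle=\theta$, and 1 otherwise. A test therefore costs $|A|-1$ if it is passed and $|A|$ if it is failed.

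Finally, let all these links be vertex-disjoint edges in a fixed order. Each path runs from $s$ to $t$ through its links in that order, and each gap is bridged by two private links through a new node. The private links have $f^{old}=0$ and so cost nothing. All paths are simple. ∎

**Theorem 1:** Consider algorithms that return a feasible $(1+\epsilon)$-approximate allocation for the SF-RAP with probability at least $2/3$. The following hold even if all links have the same two-state power function.

(a) Under SETH, no such algorithm runs in time $F(r)(1/\epsilon)^{(1-\delta)r}N^C$, for any function $F$ and constants $\delta,C>0$.

(b) Under ETH, there is a $\xi>0$ such that, for every sufficiently large fixed $b_0$, no such algorithm runs in time $O((N/\epsilon)^{\xi b_0})$ on instances with $b\le b_0$.

(c) Under Gap-ETH, there are $\xi,\epsilon_0>0$ such that, for every fixed $\epsilon\le\epsilon_0$, no such algorithm runs in time $(1/\epsilon)^{\xi b}\,\mathrm{poly}(N)$.

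*Proof:* **(a)** We may assume $\delta<1\le C$. Take a $k$-CNF formula with no empty or repeated clauses. Let $g=\lceil6/\delta\rceil$, and let $q$ be a constant chosen below. Split the variables into $q$ blocks of size at most $\lambda=\lceil n/q\rceil$, and put
$$D=\big\lceil(g^22^\lambda)^{1/(g-3)}\big\rceil,\qquad\Lambda=kgD^3+1,\qquad\phi(x)=\Lambda x+x^2.$$

On $\{0,\dots,D-1\}^g$, the pair $(\sum_i\alpha_i,\sum_i\alpha_i^2)$ takes at most $g^2D^3$ values. Hence some value $(\sigma_1,\sigma_2)$ is taken on a set $\Sigma$ with $|\Sigma|\ge D^{g-3}/g^2\ge2^\lambda$. In particular $\sigma_2\ge1$. The elements of $\Sigma$ are integer vectors of equal length, so
$$\langle\alpha,\beta\rangle\le\sigma_2-1\quad\text{for distinct }\alpha,\beta\in\Sigma.\tag{2}$$
For each block, fix a surjection from $\Sigma$ onto its truth assignments.

Let $L=2\Lambda D^2$. Block $j$ receives $g$ variables $z^j=(z^j_1,\dots,z^j_g)$, each with the test $z^j_i\in\{\phi(0),\dots,\phi(D-1)\}$. It also receives the hard equation $\sum_iz_i^j=\Lambda\sigma_1+\sigma_2$, written as two inequalities.

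Suppose these conditions hold, and write $z_i^j=\phi(\alpha_i^j)$. Both $\sum_i(\alpha^j_i)^2$ and $\sigma_2$ lie in $[0,\Lambda)$. Comparing quotients and remainders modulo $\Lambda$ gives $\alpha^j\in\Sigma$. Conversely, every $\alpha^j\in\Sigma$ meets these conditions.

Next consider a clause, and let $J$ be the set of at most $k$ blocks that it meets. For every tuple $(\beta^j)_{j\in J}\in\Sigma^J$ that falsifies the clause, impose
$$\sum_{j\in J}\langle\beta^j,z^j\rangle\le\Lambda|J|\sigma_2-1.\tag{3}$$
At the point encoding $(\alpha^j)_j$, the left side equals $\Lambda\sum_{j\in J}\langle\beta^j,\alpha^j\rangle$ plus a term in $[0,\Lambda-1]$. By (2), inequality (3) fails exactly when $\alpha^j=\beta^j$ for all $j\in J$. So all hard conditions and tests can be met simultaneously if and only if the formula is satisfiable.

It remains to remove the large coefficients in (3). The hard equations $z'=z$ and $z''=z+z'$ create a variable equal to $2z$. Repeating this provides a variable for each multiple of $z_i^j$ by a power of two up to $D$. These variables lie in $[0,L]$ whenever the tests are passed. Expanding each $\beta_i^j$ in binary now gives (3) coefficients in $\{0,1\}$.

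Apply Lemma 1. All variables are linear in the original $qg$ variables, so $r\le qg$. Also $C_0=qg(D-1)$. With $\epsilon=1/(qgD)$ we have $(1+\epsilon)C_0<C_0+1$. A feasibility test followed by the assumed algorithm therefore decides satisfiability.

Since $g$ and $q$ are constants and $3/g\le\delta/2$,
$$F(r)(1/\epsilon)^{(1-\delta)r}=O\big(2^{(1-\delta)ng/(g-3)}\big)=O\big(2^{(1-\delta/2)n}\big).$$
The test system has size $\mathrm{poly}(n)D^{gk}$, and $D^g=O(2^{2n/q})$. So $N$, the construction time and the time of the feasibility test are at most $\mathrm{poly}(n)2^{C_1kn/q}$, for an absolute constant $C_1$. Choose $q\ge4CC_1k/\delta$. The total time is then $\mathrm{poly}(n)2^{(1-\delta/4)n}$ for every $k$, contradicting SETH.

**(b) and (c).** Take a 3-CNF formula with three literal positions per clause, and an integer $\lambda\ge1$. Split the clauses, and separately the variables, into as few blocks of size at most $\lambda$ as possible. Put
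$$L=6^\lambda,\qquad X=\{0,\dots,3^\lambda-1\},\qquad Y=\{0,\dots,2^\lambda-1\}.$$
The ternary digits of $\alpha\in X$ select one position in each clause of a block. The bits of $\beta\in Y$ assign the variables of a block.

Introduce a real variable $u_i$ for clause block $i$ and $v_j$ for variable block $j$. Each clause of block $i$ receives seven tests. The first is $u_i\in2^\lambda X$. For each of its three positions, with variable in block $j$, we add the test $v_j\in Y$ and the test
$$u_i+v_j\in\{2^\lambda\alpha+\beta:\ \alpha\in X,\ \beta\in Y,\ \text{and if $\alpha$ selects this position then $\beta$ makes its literal true}\}.$$

A satisfying assignment yields a point that passes all tests. Conversely, given any point, read the assignment of block $j$ from $v_j$ if $v_j\in Y$, and choose it arbitrarily otherwise. If the seven tests of a clause are passed, uniqueness of quotient and remainder modulo $2^\lambda$ shows that its selected literal is true. Thus every falsified clause has a failed test of its own.

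Lemma 1 gives an instance with
$$b\le2(n+m)/\lambda+4,\qquad C_0\le7m6^\lambda,\qquad N\le\mathrm{poly}(n+m)\,2^{O(\lambda)}.$$
We have $OPT=C_0$ if the formula is satisfiable, and $OPT\ge C_0+x$ if every assignment falsifies at least $x>0$ clauses. Any $\epsilon\le x/(8m6^\lambda)$ separates these two cases.

For (b), let $b_0\ge8$, $\lambda=\lceil4(n+m)/b_0\rceil$ and $\epsilon=1/(8m6^\lambda)$. Then $b\le b_0$, and 3-SAT is decided in time $\mathrm{poly}(n+m)\,2^{O((\xi+1/b_0)(n+m))}$, with an absolute constant in the exponent. For small $\xi$ and large $b_0$ this contradicts ETH.

For (c), let $\epsilon\le\epsilon_0=(\gamma/48)^2$ and $\lambda=\lfloor\log_6(\gamma/(8\epsilon))\rfloor$. Then $\lambda\ge1$ is a constant, $\epsilon\le\gamma/(8\cdot6^\lambda)$, and $6^\lambda>\gamma/(48\epsilon)\ge\epsilon^{-1/2}$. Hence $N=\mathrm{poly}(n+m)$ and
$$(1/\epsilon)^{\xi b}\le6^{2\lambda\xi b}=O\big(6^{4\xi(n+m)}\big).$$
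For a small $\xi$ independent of $\epsilon$, this contradicts Gap-ETH. ∎

### B. LP Formulation

For each link $l$ and each $j<J_l$ with $c_j\ge f_l^{old}$, define a *step* $h$. It is the inequality $y_l\le c_j-f_l^{old}$, with weight $\omega_h=w_{j+1}-w_j>0$. Let $V(y)$ be the set of steps that $y$ violates, and write $\omega(\cdot)$ for total weight. Telescoping (1) gives
$$\mathrm{cost}(y)=\omega(V(y)).\tag{4}$$
If there are no steps, every feasible allocation is optimal. Otherwise let $\omega_{\min}$ be the least weight of a step.

A bundle is described by a triple $(Q,\mathrm{val},H)$. Here $Q=Q_i$, the set $H$ consists of the steps of its links, and $\mathrm{val}(y)$ is the sum of the loads on its links incident with $s$. Each simple $s$–$t$ path uses exactly one such link, so $\mathrm{val}(y)$ is the flow carried by the bundle.

Lemmas 2–4 use only three facts: $Q$ is a nonempty polytope of dimension at most $r$, val is linear, and $H$ is a finite set of closed halfspaces with positive weights.

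Write $y\succ y'$ if $(\mathrm{val}(y),y_1,y_2,\dots)$ is lexicographically larger than the corresponding vector for $y'$. Call $R\subseteq H$ *feasible* if some point of $Q$ satisfies all its steps. In that case define
$$y(R)=\max\nolimits_{\succ}\{y\in Q:\ y\text{ satisfies every }h\in R\}.\tag{5}$$

We compute $y(R)$ by a sequence of LPs in the path flows, and store with it an allocation on the bundle that induces it. Each LP restricts the previous one to a face, so all numbers have polynomial length and the computation takes $\mathrm{poly}(N)$ time.

**Lemma 2:** Every feasible $R$ has a subset $R_0$, called a *basis*, such that $|R_0|\le r$ and $y(S)=y(R)$ whenever $R_0\subseteq S\subseteq R$.

*Proof:* The set $U=\{y\in Q:y\succ y(R)\}$ is convex. The finite family consisting of $U$ and the sets $Q\cap h$, $h\in R$, has empty intersection. By Helly's theorem in the affine hull of $Q$, some subfamily of at most $r+1$ sets has empty intersection. This subfamily includes $U$, because all the other sets contain $y(R)$. Let $R_0$ consist of its steps.

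No point of $Q$ that satisfies $R_0$ exceeds $y(R)$, and $y(R)$ satisfies every $S\subseteq R$. The claim follows. ∎

## IV. Proposed Flow Allocation Algorithms

For $\epsilon>0$ define
$$\Gamma_r(\epsilon)=\begin{cases}(e/\epsilon)^r&\text{if }\epsilon\le1,\\ e^{r/\epsilon}&\text{if }\epsilon>1.\end{cases}$$
We assume that a uniform integer from a given range can be drawn in polynomial time. With fair coins, rejection sampling does this in expected polynomial time.

### A. Proposed Algorithms for the SF-RAP

We begin with a subroutine for one bundle. It needs no estimate of the flow or the cost that an optimal solution assigns to the bundle.

**Algorithm 1** Random-Prefix$(Q,\mathrm{val},H)$

* **Step 1** Let $S=\emptyset$ and $\mathcal L=\{y(\emptyset)\}$.
* **Step 2** While $S\ne H$:
  * draw $h\in H\setminus S$ with probability proportional to $\omega_h$, and add it to $S$;
  * if $S$ is feasible, add $y(S)$ to $\mathcal L$; otherwise go to Step 3.
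* **Step 3** Return $\mathcal L$.

To analyze it, we consider a large random sample of the steps that a target solution satisfies. The optimum of this sample violates little additional weight. The algorithm need not draw the whole sample to find that optimum. It only has to draw a basis before it draws a step that the target violates.

**Lemma 3:** Let $G\subseteq H$ be feasible and let $T>0$. Form $R\subseteq G$ by including each $h$ independently with probability $p_h=1-e^{-T\omega_h}$. Then
$$\mathbb E\big[\omega(V(y(R))\cap G)\big]\le r/T.$$

*Proof:* For $h\in G$, let $E_h$ be the event that $y(R\setminus\{h\})$ violates $h$, and let $\pi_h=\Pr[E_h]$. This event is independent of whether $h\in R$.

Suppose $h\in R$ and $E_h$ occurs. Then $h$ lies in every basis of $R$, since otherwise Lemma 2 would give $y(R\setminus\{h\})=y(R)$, which satisfies $h$. So there are at most $r$ such steps, and $\sum_hp_h\pi_h\le r$.

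The point $y(R)$ violates $h$ exactly when $h\notin R$ and $E_h$ occurs. Using $xe^{-x}\le1-e^{-x}$, the expectation in the lemma equals
$$\sum_{h\in G}\omega_he^{-T\omega_h}\pi_h\le\frac1T\sum_{h\in G}p_h\pi_h\le\frac rT.\qquad∎$$

**Lemma 4:** Fix $y^*\in Q$ and $\epsilon>0$. With probability at least $1/(e(r+1)\Gamma_r(\epsilon))$, Random-Prefix lists a point $y$ with
$$\mathrm{val}(y)\ge\mathrm{val}(y^*)\quad\text{and}\quad\mathrm{cost}(y)\le(1+\epsilon)\,\mathrm{cost}(y^*).\tag{6}$$

*Proof:* Let $W=\mathrm{cost}(y^*)$ and $G=H\setminus V(y^*)$. If $W=0$, then $y^*$ satisfies all of $H$, so $y(H)$ is always listed and satisfies (6). Assume $W>0$.

Give the steps independent exponential arrival times $X_h$ with rates $\omega_h$. By memorylessness, their order of arrival has the distribution used in Step 2. Put
$$T=\frac{r+1}{\epsilon W},\qquad R=\{h\in G:X_h\le T\}.$$
Choose a basis $R_0$ by a fixed rule that depends only on the set $R$. For a number $\tau\in(0,T]$, consider three events.

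1) *The point $y(R)$ violates weight at most $\epsilon W$ in $G$.* By Lemma 3 and Markov's inequality, this fails with probability at most $r/(T\epsilon W)=r/(r+1)$. The event depends only on $R$.

2) *Every step of $R_0$ arrives by time $\tau$.* Given $R$, the times $X_h$ for $h\in R$ are independent, each conditioned on being at most $T$. By concavity,
$$\Pr[X_h\le\tau\mid X_h\le T]=\frac{1-e^{-\tau\omega_h}}{1-e^{-T\omega_h}}\ge\frac\tau T.$$
So, given any $R$, this event has probability at least $(\tau/T)^r$.

3) *No step of $V(y^*)$ arrives by time $\tau$.* This event has probability $e^{-\tau W}$ and is independent of the arrival times in $G$.

All three events therefore occur with probability at least
$$\frac1{r+1}\Big(\frac\tau T\Big)^re^{-\tau W}.\tag{7}$$

Suppose they do. The prefix $S=\{h\in H:X_h\le\tau\}$ then satisfies $R_0\subseteq S\subseteq R$. It is feasible, as are all shorter prefixes, so the algorithm lists $y(S)$. By Lemma 2, $y(S)=y(R)$. Since $y^*$ satisfies $R$, we have $\mathrm{val}(y(R))\ge\mathrm{val}(y^*)$. The point $y(R)$ violates weight at most $W$ outside $G$ and at most $\epsilon W$ inside $G$. This proves (6).

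If $\epsilon\le1$, take $\tau=r/W\le T$. Then (7) equals
$$\frac1{r+1}\Big(\frac r{r+1}\Big)^r\Big(\frac\epsilon e\Big)^r\ge\frac{(\epsilon/e)^r}{e(r+1)}.$$
If $\epsilon>1$, take $\tau=T$. Then (7) equals $e^{-(r+1)/\epsilon}/(r+1)\ge e^{-r/\epsilon}/(e(r+1))$. ∎

We next combine the bundles. Given lists $\mathcal L_i\subseteq Q_i$, a *cover* is a choice of one point from each list with total value at least $d$.

**Lemma 5:** Suppose the lists contain $I$ points in total, each stored with an inducing allocation in $\mathrm{poly}(N)$ bits. Suppose a cover exists, and let $C$ be the least cost of a cover. For $0<\eta\le1$, a feasible allocation of cost at most $(1+\eta)C$ can be found deterministically in time $(I+\eta^{-2})\,\mathrm{poly}(N)$.

*Proof:* We detect the case $C=0$ by taking a zero-cost point of largest value from each list. Otherwise $C$ lies between $\omega_{\min}$ and the total weight of all steps. Try each $U=2^j\omega_{\min}$, $j\ge0$, up to twice that total. There are $\mathrm{poly}(N)$ such values, and one satisfies $C\le U<2C$.

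For each $U$, round all costs up to multiples of $\Delta=\eta U/(2\kappa)$, and put $Z=\lceil2\kappa/\eta\rceil+\kappa$. Let $v_i(x)$ be the largest value of a point of $\mathcal L_i$ with rounded cost $x\Delta$, or $-\infty$ if there is none. Start from $F_0(0)=0$ and $F_0(z)=-\infty$ for $z>0$, and compute
$$F_i(z)=\max_{0\le x\le z}\{F_{i-1}(z-x)+v_i(x)\},\qquad0\le z\le Z.$$
Recover a cover for the least $z$ with $F_\kappa(z)\ge d$, if there is one. Over all $U$, keep the cover of least true cost.

When $C\le U<2C$, the cheapest cover has rounded cost at most $C+\kappa\Delta$. This is at most $Z\Delta$ and at most $(1+\eta)C$. So the cover we keep costs at most $(1+\eta)C$.

Different bundles use different links. The stored allocations therefore jointly respect all capacities, and their costs add. Scale them down by a common factor so that the total flow is exactly $d$. This increases no load and no cost.

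Each value of $U$ takes $O(I+\kappa Z^2)$ arithmetic operations, which gives the time bound. ∎

The complete algorithm is as follows.

**Algorithm 2** SF-RAP-Sample$(P,d,\epsilon)$

* **Step 1** Compute the bundles, the dimension $r$ and one feasible allocation. Start each list $\mathcal L_i$ with the load vector of this allocation on $B_i$.
* **Step 2** Let $\epsilon'=\dfrac{\epsilon r}{r+1}$, $\ \eta=\dfrac{\epsilon}{(r+1)(1+\epsilon)}$ and $M=\lceil2e^2N(r+1)\Gamma_r(\epsilon)\rceil$.
* **Step 3** For each bundle $B_i$, run Random-Prefix $M$ times independently and add all returned points to $\mathcal L_i$.
* **Step 4** Apply Lemma 5 with parameter $\eta$ and return the allocation.

**Theorem 2:** For every feasible SF-RAP instance and every $\epsilon>0$, SF-RAP-Sample returns an allocation of value exactly $d$ that respects all capacities. With probability at least $1-2^{-N}$, its cost is at most $(1+\epsilon)OPT$. The running time is
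$$\big(\Gamma_r(\epsilon)+\epsilon^{-2}\big)\,\mathrm{poly}(N),$$
where the polynomial is independent of $r$ and $b$. In particular, ratio $1+r/\log_2N$ is attained in polynomial time.

*Proof:* Step 1 ensures that a cover exists, so the output is always feasible.

Let $y_i^*\in Q_i$ be the load vectors of an optimal allocation. Their values sum to $d$ and their costs sum to $OPT$. As a function of $\ln\epsilon$, the quantity $\ln\Gamma_r(\epsilon)$ is continuous with slope in $[-r,0]$. Hence
$$\Gamma_r(\epsilon')\le(1+1/r)^r\,\Gamma_r(\epsilon)\le e\,\Gamma_r(\epsilon).$$

By Lemma 4, one run on $B_i$ finds a point satisfying (6) for $y_i^*$ and $\epsilon'$ with probability at least $1/(e^2(r+1)\Gamma_r(\epsilon))$. All $M$ runs fail with probability at most $e^{-2N}$. Since $\kappa\le N$, every list contains such a point with probability at least $1-Ne^{-2N}\ge1-2^{-N}$.

These points form a cover of cost at most $(1+\epsilon')OPT$. By Lemma 5, the output costs at most
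$$(1+\eta)(1+\epsilon')\,OPT\le\Big(1+\epsilon'+\frac\epsilon{r+1}\Big)OPT=(1+\epsilon)\,OPT.$$

Each run of Random-Prefix takes $\mathrm{poly}(N)$ time, so Step 3 takes $\Gamma_r(\epsilon)\,\mathrm{poly}(N)$ time. Since $1/\eta=(r+1)(1+1/\epsilon)$, Step 4 is also within the stated bound. For the last claim, note that $\Gamma_r(\epsilon)\le e^{r/\epsilon}$ for all $\epsilon>0$, and take $\epsilon=r/\lceil\log_2N\rceil$. ∎

For $r\ge2$ and $\epsilon\le1$, the running time is simply $(e/\epsilon)^r\,\mathrm{poly}(N)$, which is the bound that Theorem 1 addresses.

Randomness can be removed at the price of a larger base. Put two links in the same *class* if they are used by the same set of paths. Let $\mu$ be the largest number of classes in a bundle, so that $\mu\le\min\{m_P,2^b\}$.

**Theorem 3:** For every feasible SF-RAP instance and $0<\epsilon\le1$, a feasible allocation of cost at most $(1+\epsilon)OPT$ can be found deterministically in time $\big((12\mu^2/\epsilon)^r+\epsilon^{-2}\big)\,\mathrm{poly}(N)$.

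*Proof:* Let $\eta=\epsilon/3$ and fix a bundle. The links of a class $a$ have a common added load $y_a$. Their total cost is a nondecreasing step function $\mathcal W_a^+(y_a)$ with $\mathcal W_a^+(0)=0$.

For each $U$ tried in Lemma 5, put $\Delta=\eta U/(2\mu)$. For each class $a$ and each $j=0,\dots,\lceil2\mu/\eta\rceil$, the condition $\mathcal W_a^+(y_a)\le j\Delta$ either always holds or is equivalent to a single step. In the second case, mark that step. At most $\mu(2\mu/\eta+2)\le12\mu^2/\epsilon$ steps are marked for this $U$. List $y(R)$ for every feasible set $R$ of at most $r$ of them.

Let $y^*$ be the load vector of a fixed optimal allocation on this bundle, and let $W=\mathrm{cost}(y^*)$. Take $U$ with $W\le U<2W$, or any $U$ if $W=0$. Put
$$j_a=\lceil\mathcal W_a^+(y^*_a)/\Delta\rceil\le\lceil2\mu/\eta\rceil,$$
and let $R$ consist of the steps marked for the pairs $(a,j_a)$.

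The point $y^*$ satisfies $R$, so $\mathrm{val}(y(R))\ge\mathrm{val}(y^*)$. Moreover $\mathrm{cost}(y(R))\le\sum_aj_a\Delta$. This sum is 0 if $W=0$, and is at most $W+\mu\Delta\le(1+\eta)W$ otherwise. By Lemma 2, $y(R)$ is listed.

Lemma 5 now gives cost at most $(1+\eta)^2OPT\le(1+\epsilon)OPT$. For each bundle and each $U$ we examine at most $(r+1)(12\mu^2/\epsilon)^r$ sets, which gives the running time. ∎

### B. Proposed Algorithm for the MF-RAP

For the MF-RAP, [1] gives an exact integer program and heuristics. Lemma 4 yields an approximation guarantee if we treat the whole network as one unit. Let $Q$ be the polytope of load vectors of feasible multi-session allocations, and let $\rho=\max\{1,\dim Q\}$. The dimension of $Q$ is at most the number of links and at most $\sum_k(|P_k|-1)$.

**Algorithm 3** MF-RAP-Sample$(\epsilon)$

* **Step 1** Let $H$ be the set of all steps, and let $\mathrm{val}\equiv0$.
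* **Step 2** Run Random-Prefix$(Q,\mathrm{val},H)$ independently $\lceil eN(\rho+1)\Gamma_\rho(\epsilon)\rceil$ times.
* **Step 3** Return an allocation that induces the cheapest listed point.

**Theorem 4:** For every feasible MF-RAP instance and every $\epsilon>0$, MF-RAP-Sample meets all demands exactly and respects all capacities. With probability at least $1-2^{-N}$, its total power is at most $(1+\epsilon)OPT$. It runs in time $\Gamma_\rho(\epsilon)\,\mathrm{poly}(N)$.

*Proof:* Every listed point lies in $Q$, so the output is feasible. Apply Lemma 4, with $\rho$ in place of $r$, to an optimal load vector $y^*$. Except with probability at most $e^{-N}$, some run lists a point $y$ with $\omega(V(y))\le(1+\epsilon)\,\omega(V(y^*))$. The total power at $y$ is $\omega(V(y))$ plus the nonnegative constant $\sum_l\mathcal W_l(0)$, so the ratio carries over. Each run takes $\mathrm{poly}(N)$ time. ∎

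## V. Conclusions

For $\epsilon\le1$, the SF-RAP can be approximated within $1+\epsilon$, with no loss of demand, in randomized time $((e/\epsilon)^r+\epsilon^{-2})\,\mathrm{poly}(N)$. Under randomized SETH, the exponent $r$ cannot be reduced by a constant factor. These are worst-case results, and we have not evaluated the algorithms experimentally.

Two questions remain open. One is whether time $(2/\epsilon)^{O(r)}\,\mathrm{poly}(N)$ can be achieved deterministically. The other is the best constant in the exponent when the parameter is $b$ rather than $r$.

## References

[1] J. Tang, B. Mumey, Y. Xing and A. Johnson, On exploiting flow allocation with rate adaptation for green networking, *Proceedings of IEEE INFOCOM'2012*.

[2] S. Nedevschi, L. Popa, G. Iannaccone, S. Ratnasamy and D. Wetherall, Reducing network energy consumption via sleeping and rate-adaptation, *Proceedings of USENIX NSDI'2008*.

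[3] M. Andrews, A. Fernández Anta, L. Zhang and W. Zhao, Routing for energy minimization in the speed scaling model, *Proceedings of IEEE INFOCOM'2010*.

[4] L. Wang *et al.*, Routing for energy minimization with discrete cost functions, arXiv:1302.0234, 2013.

[5] S. Zemmouri, S. Vakilinia and M. Cheriet, Let's adapt to network change: towards energy saving with rate adaptation in SDN, *Proceedings of CNSM'2016*.

[6] S. Kameshwaran and Y. Narahari, Nonconvex piecewise linear knapsack problems, *European Journal of Operational Research*, Vol. 192, 2009, pp. 56–68.

[7] K. Bringmann, N. Fischer and V. Nakos, Robustifying sparse matrix multiplication, arXiv:2607.01427, 2026, Section 5.

[8] J. Matoušek, On geometric optimization with few violated constraints, *Discrete & Computational Geometry*, Vol. 14, 1995, pp. 365–384.

[9] B. Aronov and S. Har-Peled, On approximating the depth and related problems, *SIAM Journal on Computing*, Vol. 38, 2008, pp. 899–921.

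[10] M. Matheny and J. M. Phillips, Approximate maximum halfspace discrepancy, *Proceedings of ISAAC'2021*.

[11] A. Munteanu, S. Omlor and J. M. Phillips, Hardness of high-dimensional linear classification, arXiv:2603.19061, 2026.

[12] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *Journal of the ACM*, Vol. 42, 1995, pp. 488–499.

[13] B. Gärtner and E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, *Discrete & Computational Geometry*, Vol. 25, 2001, pp. 569–590.

[14] K. L. Clarkson and P. W. Shor, Applications of random sampling in computational geometry, II, *Discrete & Computational Geometry*, Vol. 4, 1989, pp. 387–421.

[15] M. A. Fischler and R. C. Bolles, Random sample consensus, *Communications of the ACM*, Vol. 24, 1981, pp. 381–395.

[16] P. Berman and M. Karpinski, Approximating minimum unsatisfiability of linear equations, *Proceedings of SODA'2002*.

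[17] F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, *Proceedings of the National Academy of Sciences*, Vol. 32, 1946, pp. 331–332.

[18] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[19] R. Impagliazzo and R. Paturi, On the complexity of k-SAT, *Journal of Computer and System Sciences*, Vol. 62, 2001, pp. 367–375.

[20] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences*, Vol. 63, 2001, pp. 512–530.

[21] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, *ECCC Report TR16-128*, 2016.

[22] P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, *Proceedings of ICALP'2017*.
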